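# ONE NOISE CANCELLATION IDENTIFIES THE SCPACE STATE HIERARCHY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical models of single-cell data assign a latent state to each donor and to each of the donor's cells. Such states can be interpreted only if the distribution of the data determines them. For the scPACE model, this is known to hold up to one shared sign. The existing proof descends the hierarchy with two nested Fourier deconvolutions, the second conditional on the latent donor state. We give a simpler proof of the full theorem. Measured in phenotype units, the donor and cell errors form one Gaussian vector whose law contains no unknown parameter. We cancel this vector once, before identifying anything, and read every conclusion from explicit densities. The cancellation is proved by repeatedly halving the noise variance, so no Fourier analysis is needed. The same approach also covers unknown monotone phenotype maps.

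## 1 INTRODUCTION

Single-cell studies collect many cells from each of several donors, and biological variation appears at both levels. The scPACE model (Anonymous, 2026) describes this variation by a scalar donor state and scalar cell states. Each state is observed through a noisy affine phenotype, and the cell states also drive molecular counts. Theorem 1 of that paper shows that the observable law determines the scalar hierarchy, including the law of the counts given the cell state, up to a common reflection.

The original proof treats the two levels in turn, which creates three technical tasks. First, it recovers the conditional law of the whole cellular record given the donor state, using Fourier uniqueness and a π–λ argument. Second, it repeats both arguments inside that conditional law, at a donor state chosen outside the exceptional sets of the first stage. Finally, it carries the sign ambiguity through both transforms and checks that the two levels share one sign.

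Here, we avoid the nesting by changing coordinates. To deconvolve onto a *state*, one needs the slope and intercept of its phenotype channel. To deconvolve onto the *noise-free phenotype*, one needs only the noise variance, which is known. Both levels can therefore be treated at once, using a single cell. Afterwards, each state is an invertible affine function of a variable whose joint law with the others is known, and only a comparison of densities remains.

Section 3 contains the complete proof. Section 4 compares it with the original, and Appendix A treats nonlinear phenotype maps.

## 2 Related Work

**The scPACE hierarchy was first identified one level at a time.** The model, the gauges, the reflection symmetry, and the theorem are due to Anonymous (2026, Appendix A). Theirs is the closest earlier work and the only earlier proof known to us. We retain their elementary matching of slopes, intercepts, and variances, and replace the analysis around it. None of their results is assumed.

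**Known additive noise can be removed before a latent model is analyzed.** This principle is classical in measurement-error theory (Carroll et al., 2006). It opens the identifiability proof for iVAE (Khemakhem et al., 2020), is used by Kivva et al. (2022), and appears as Assumption 1 of Xi & Bloem-Reddy (2023). These three papers go on to impose injectivity conditions on a generator. We borrow only the opening move. We apply it to the pair of phenotypes and carry the cell type and counts along as a discrete mark, so no condition on the count decoder is needed.

**Gaussian smoothing loses no information about a finite measure.** This fact is also classical. In kernel methods it takes the form of integral strict positive definiteness of the Gaussian kernel (Sriperumbudur et al., 2010). Our proof of it adapts a folklore argument that self-adjoint semigroups are injective, based on $\|P_{r/2}f\|^2=\langle P_rf,f\rangle$. We claim neither the fact nor that argument as new. The contribution is the reduction of the whole theorem to one unconditional use of it.

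## 3 IDENTIFIABILITY FROM ONE CANCELLATION

### 3.1 Problem formulation

A design $\boldsymbol b=(b_1,\dots,b_N)$ lists the fixed batch labels of a donor's $N\ge1$ cells. The donor has state $T$ and phenotype $Y^D$. Cell $n$ has state $S_n$, type $C_n\in\{1,\dots,J\}$, phenotype $Y^C_n$, and counts $X_n\in\mathbb Z_{\ge0}^G$. Only the states are unobserved.

Let $\mathcal N(\cdot\,;\mu,v)$ denote a normal density and $\phi$ the standard one. With the nuisance variables of scPACE integrated out, the joint density is

$$
\begin{aligned}
\phi(t)\,\mathcal N(y^D;\delta_D+a_Dt,\tau_D^2)\prod_{n=1}^N\Big[\,&\pi_{c_n}(t)\;\mathcal N(s_n;t+m_{c_n},\sigma_{c_n}^2)\\
&\times\mathcal N(y_n^C;\delta_C+a_Cs_n,\tau_C^2)\;K_{c_n,b_n}(x_n\mid s_n)\Big].
\end{aligned}\tag{1}
$$

Here $\boldsymbol\pi(t)=\mathrm{softmax}(\boldsymbol\alpha+t\boldsymbol\beta)$, and $K_{k,b}(\cdot\mid s)$ is the probability mass function of the counts for type $k$, batch $b$, and state $s$. In scPACE this kernel comes from a neural negative-binomial model. We use only its measurability in $s$.

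### 3.2 Equivalence, gauges, and assumptions

Two parameters $\theta$ and $\widetilde\theta$ are *observationally equivalent* if they give $(Y^D,\{C_n,Y_n^C,X_n\}_{n\le N})$ the same law for each admissible design. A batch is *covered* if it occurs in an admissible design. Tildes mark the parameters and variables of the second model.

**Assumption 1.** Both models have the form (1), with the same known variances $\tau_D^2,\tau_C^2\in(0,\infty)$. In each model, $a_Da_C\ne0$, every $\sigma_k^2\in(0,\infty)$, and $m_J=\alpha_J=\beta_J=0$.

All of these conditions are hypotheses of the original theorem. Its other two gauges, the standard normal prior and the unit slope from $T$ to $S_n$, are built into (1).

### 3.3 One sign is necessarily undetermined

Negate $a_D$, $a_C$, $\boldsymbol\beta$, and all $m_k$, and replace $K_{k,b}(\cdot\mid s)$ by $K_{k,b}(\cdot\mid -s)$. In (1), this has the same effect as negating $t$ and every $s_n$, so the observable law does not change. This symmetry explains the sign in the theorem, but the proof does not rely on it.

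### 3.4 A noise cancellation lemma

**Lemma 1** (Noise cancellation)**.** *Fix a positive definite $2\times2$ matrix $\Sigma$. Let $W$ take values in $\mathbb R^2$, let $M$ take values in a countable set, and let $\xi\sim\mathcal N(0,\Sigma)$ be independent of $(W,M)$. Then the law of $(W+\xi,M)$ determines the law of $(W,M)$.*

*Proof.* Suppose $(W,M)$ and $(\widetilde W,\widetilde M)$ have the same law after noise is added. Fix a mark $j$, let $g_r$ be the $\mathcal N(0,r\Sigma)$ density, and set

$$
\nu(B)=\Pr(W\in B,M=j)-\Pr(\widetilde W\in B,\widetilde M=j),\qquad h_r(y)=\int g_r(y-w)\,\nu(dw).
$$

Each $h_r$ is continuous. The function $h_1$ is the difference of the two noisy densities at mark $j$, so $h_1\equiv0$. Since $g_{r/2}$ is even and $g_{r/2}*g_{r/2}=g_r$,

$$
\int h_{r/2}(y)^2\,dy=\iint g_r(w-w')\,\nu(dw')\,\nu(dw)=\int h_r\,d\nu. \tag{2}
$$

Fubini's theorem applies because $g_r$ is bounded and $|\nu|$ is finite. By (2), $h_r\equiv0$ implies $h_{r/2}\equiv0$. Hence $h_r\equiv0$ for $r=1,\frac12,\frac14,\dots$. For bounded continuous $f$, dominated convergence along this sequence gives

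$$
0=\int f(y)h_r(y)\,dy=\int\mathbb E f(w+\sqrt r\,\xi)\,\nu(dw)\longrightarrow\int f\,d\nu .
$$

Thus $\nu=0$ for every $j$. □

### 3.5 Identifiability theorem

**Theorem 1** (Anonymous, 2026)**.** *Let $\theta$ and $\widetilde\theta$ be observationally equivalent and satisfy Assumption 1. There is one $\varepsilon\in\{-1,+1\}$ such that, for all types $k$, covered batches $b$, and $t\in\mathbb R$,*

$$
\widetilde\delta_D=\delta_D,\qquad\widetilde a_D=\varepsilon a_D, \tag{3}
$$

$$
\widetilde\pi_k(t)=\pi_k(\varepsilon t),\qquad\widetilde{\boldsymbol\alpha}=\boldsymbol\alpha,\qquad\widetilde{\boldsymbol\beta}=\varepsilon\boldsymbol\beta, \tag{4}
$$

$$
\widetilde\delta_C=\delta_C,\qquad\widetilde a_C=\varepsilon a_C,\qquad\widetilde m_k=\varepsilon m_k,\qquad\widetilde\sigma_k^2=\sigma_k^2, \tag{5}
$$

$$
\widetilde K_{k,b}(\cdot\mid s)=K_{k,b}(\cdot\mid\varepsilon s)\quad\text{for Lebesgue-a.e. }s. \tag{6}
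$$

*In addition, each admissible design satisfies*

$$
\big(\widetilde T,\{\widetilde S_n,\widetilde C_n,\widetilde Y_n^C,\widetilde X_n\}_{n\le N},\widetilde Y^D\big)\overset d=\big(\varepsilon T,\{\varepsilon S_n,C_n,Y_n^C,X_n\}_{n\le N},Y^D\big). \tag{7}
$$

*If both donor slopes are positive, then $\varepsilon=1$.*

*Proof.* Choose any cell in any admissible design. Call its batch $b$ and drop its index.

**Step 1: cancel the noise.** Define the noise-free phenotypes

$$
W^D=\delta_D+a_DT,\qquad W^C=\delta_C+a_CS.
$$

By (1), the error $(Y^D-W^D,\,Y^C-W^C)$ is independent of $(T,S,C,X)$ and has law $\mathcal N(0,\mathrm{diag}(\tau_D^2,\tau_C^2))$ in both models. Lemma 1 with $M=(C,X)$ gives

$$
(\widetilde W^D,\widetilde W^C,\widetilde C,\widetilde X)\overset d=(W^D,W^C,C,X). \tag{8}
$$

**Step 2: read off the parameters.** Since $W^D\sim\mathcal N(\delta_D,a_D^2)$, the first coordinate gives (3), with $\varepsilon=\widetilde a_D/a_D\in\{-1,+1\}$. This sign does not depend on the chosen cell, and it is $1$ if both slopes are positive.

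Apply $w\mapsto(w-\delta_D)/\widetilde a_D$ to the first coordinate on both sides of (8). It becomes $\widetilde T$ on the left and $\varepsilon T$ on the right. Equating the densities of the first three coordinates gives

$$
\begin{aligned}
&\phi(t)\,\widetilde\pi_k(t)\,\mathcal N\big(w;\widetilde\delta_C+\widetilde a_C(t+\widetilde m_k),\,\widetilde a_C^2\widetilde\sigma_k^2\big)\\
&\qquad=\phi(t)\,\pi_k(\varepsilon t)\,\mathcal N\big(w;\delta_C+a_C(\varepsilon t+m_k),\,a_C^2\sigma_k^2\big).
\end{aligned}\tag{9}
$$

Both sides are continuous in $(t,w)$, so (9) holds everywhere. Integrating over $w$ gives $\widetilde\pi_k(t)=\pi_k(\varepsilon t)$. Since $\log(\pi_k(t)/\pi_J(t))=\alpha_k+\beta_kt$, this proves (4).

The two normal densities in $w$ must then coincide for every $t$. Their means and variances give

$$
\widetilde a_C=\varepsilon a_C,\qquad\widetilde\delta_C+\widetilde a_C\widetilde m_k=\delta_C+a_Cm_k,\qquad\widetilde a_C^2\widetilde\sigma_k^2=a_C^2\sigma_k^2.
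$$

Taking $k=J$ gives $\widetilde\delta_C=\delta_C$, and the rest of (5) follows from $a_C\neq0$.

**Step 3: read off the count law.** Apply $w\mapsto(w-\delta_C)/\widetilde a_C$ to the second coordinate of (8) and discard the first. This gives $(\widetilde S,\widetilde C,\widetilde X)\overset d=(\varepsilon S,C,X)$. Let $q(s,k)$ be the common density of $(\widetilde S,\widetilde C)$ and $(\varepsilon S,C)$. It is strictly positive, being a positively weighted integral of normal densities. For each count vector $x$,

$$
q(s,k)\,\widetilde K_{k,b}(x\mid s)=q(s,k)\,K_{k,b}(x\mid\varepsilon s)\quad\text{for a.e. }s.
$$

There are countably many $x$, so dividing by $q$ proves (6) for this batch. The cell was arbitrary, so (6) holds for every covered batch.

Finally, by (3)–(6) and the evenness of centered normal densities, each factor of (1) under $\widetilde\theta$ at $(t,s_1,\dots,s_N)$ equals almost everywhere the same factor under $\theta$ at $(\varepsilon t,\varepsilon s_1,\dots,\varepsilon s_N)$. Reflection preserves Lebesgue measure, so (7) follows. □

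## 4 Comparison with the Original Proof

Table 1: **Ingredients of the two proofs.** The counts refer to explicit uses in each argument and include our Lemma 1.

| Ingredient | Anonymous (2026) | Section 3 |
|---|---|---|
| Deconvolutions | Two, nested | One, unconditional |
| Parameters identified before deconvolving | Donor channel for the first; also cell channel and bridge for the second | None |
| Fourier uniqueness | Twice | Not used |
| π–λ arguments | Two | None |
| Conditional law of the full record given $T$ | Recovered outside a null set | Not used |
| Shared sign | Tracked through both transforms, then discussed separately | Read from (9) |

**Background results.** Beyond elementary properties of densities and normal laws, we use Fubini's theorem, dominated convergence, and the fact that bounded continuous functions determine a finite Borel measure on $\mathbb R^2$.

**Source of the saving.** The reduction to one deconvolution does not depend on how Lemma 1 is proved. If Fourier uniqueness is granted, as in the original proof, the lemma takes one line:

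$$
\mathbb E\big[e^{i\omega^\top W}\mathbb I\{M=j\}\big]=e^{\omega^\top\Sigma\omega/2}\,\mathbb E\big[e^{i\omega^\top(W+\xi)}\mathbb I\{M=j\}\big].
$$

Steps 1–3 are then the entire remaining argument.

**General observation spaces.** The original assumptions ask for standard Borel observation spaces, which is automatic for counts. Our proof also covers a general standard Borel $X$. Replace $X$ by $\mathbb I\{X\in A\}$, with $A$ ranging over a countable generating algebra. Outside one null set of $s$, the two kernels in (6) agree on that algebra and hence agree as measures. Equation (7) again follows factor by factor.

## 5 Discussion and Conclusion

We proved the scPACE identifiability theorem under its original hypotheses with one noise cancellation. The proof separates the roles of the assumptions. Known noise variances give (8). The prior and the nonzero slopes convert noise-free phenotypes into states. The unit slope from $T$ to $S$ passes the donor's sign to the cells, and the reference type fixes their origin. Because the cancellation makes no use of affine channels, it also applies to monotone ones (Appendix A).

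**Limitations.** Like the original, the result concerns population laws and gives no guarantee for a fitted variational estimator. It requires observed cell types and both phenotypes, with independent errors of known variance. It therefore does not cover cell scores computed from the counts, or training with donor phenotypes alone. It identifies the count kernel but not the network that represents it.

# A MONOTONE PHENOTYPE MAPS

Anonymous (2026, Section 5) suggest that identifiability might survive monotone nonlinear phenotype maps. This appendix confirms the suggestion. It is not needed for Theorem 1.

**Proposition 1** (Monotone channels)**.** *In (1), replace the phenotype means by $F(t)$ and $H(s_n)$, where $F,H:\mathbb R\to\mathbb R$ are unknown, continuous, and strictly monotone. Keep the other conditions of Assumption 1. For observationally equivalent models there is one sign $\varepsilon$ such that, for all $t,s,k$,*

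$$
\widetilde F(t)=F(\varepsilon t),\qquad\widetilde H(s)=H(\varepsilon s),\qquad\widetilde m_k=\varepsilon m_k,\qquad\widetilde\sigma_k^2=\sigma_k^2,
$$

*and (4), (6), and (7) hold.*

*Proof.* Quantiles take the place of means and variances. Let $Z$ be standard normal, and let $f,\widetilde f$ be continuous and strictly monotone. Set $\eta=1$ if they have the same direction and $\eta=-1$ otherwise. Then

$$
\widetilde f(Z)\overset d=f(Z)\quad\Longrightarrow\quad\widetilde f(z)=f(\eta z)\ \text{ for all }z. \tag{10}
$$

Indeed, both values are the quantile of the common law at level $\Pr(Z\le z)$ if $\widetilde f$ increases, and at level $\Pr(Z\ge z)$ if it decreases.

Step 1 gives (8) with $W^D=F(T)$ and $W^C=H(S)$. By (10), $\widetilde F(t)=F(\varepsilon t)$ for some sign $\varepsilon$. Applying $\widetilde F^{-1}$ to the first coordinate gives

$$
(\widetilde T,\widetilde H(\widetilde S),\widetilde C)\overset d=(\varepsilon T,H(S),C).
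$$

The first and third coordinates yield (4) as before. For each $k$ and almost every $t$, the conditional laws of the second coordinate agree, as one sees by comparing distribution functions at rational points. With $\eta$ the relative direction of $H$ and $\widetilde H$, (10) gives

$$
\widetilde H(t+\widetilde m_k+\widetilde\sigma_kz)=H(\varepsilon t+m_k+\eta\sigma_kz).
$$

By continuity this holds for all $t$ and $z$. Taking $k=J$ and $z=0$ gives $\widetilde H(t)=H(\varepsilon t)$, so $\eta=\varepsilon$. Injectivity of $H$ now gives $\varepsilon\widetilde m_k+\varepsilon\widetilde\sigma_kz=m_k+\varepsilon\sigma_kz$ for all $z$. Hence $\widetilde m_k=\varepsilon m_k$ and $\widetilde\sigma_k=\sigma_k$. Step 3, with $\widetilde H^{-1}$ in place of the affine map, proves (6) and (7). □
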